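\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Nonparametric tests for a treatment effect on a particular transition under arbitrary frailty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a randomized trial can show that treatment acts on a particular transition of a multi-state process. Subjects start in a common state and, given an unobserved frailty, follow a finite-state nonhomogeneous Markov process. The frailty may affect every transition, including censoring, in an arbitrary way. For any transition diagram, we obtain the sharp lower bound on the proportion of subjects whose intensity is changed by treatment. If this bound is zero, no valid test has power above its level at any sample size. If it is positive, a single test with finite-sample level detects the effect consistently. For a transition out of a state that cannot be re-entered, the bound has a closed form. For the one-sided hypothesis about such a transition, we find the exact least favorable null distributions of a Kolmogorov--Smirnov-type test and a nonparametric likelihood ratio test. With equal group sizes, the latter needs at most a logarithmic factor more subjects than any valid test, against every alternative, and it is Bahadur efficient. For the two-sided hypothesis, and for states that can be re-entered, no test is uniformly consistent.
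\end{abstract}

\section{Introduction}

A main reason for analyzing a clinical trial with a multi-state model is to learn where in the course of disease the treatment acts. In an illness-death model, one wants to know whether it prevents relapse, and whether it changes mortality after relapse. Two kinds of nonparametric tests are used for such questions. Tests of the log-rank type compare a transition intensity between groups \citep{ABGK}. The tests of \citet{Bakoyannis}, and the confidence bands of \citet{Bluhmki}, compare a particular transition probability.

Neither comparison isolates the action of treatment on one transition. A transition probability depends on the other intensities as well. A population intensity is an average over the subjects who currently occupy a state, and treatment changes who those subjects are \citep{Hernan,ACR}. For example, a drug that prevents relapse only in robust patients makes mortality after relapse look worse, even if it does not affect that mortality in any patient. Frailty models can describe this selection, but in multi-state settings their conclusions depend on assumptions that are hard to check \citep{PvH}.

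What can be learned without such assumptions is understood best for the first transition of a process. \citet{Tsiatis} showed that latent failure time distributions are not identified from competing risks data. \citet{Peterson} gave sharp bounds for them, and \citet{BM} characterized the full set of possible distributions. For a fully observed outcome, sharp bounds on the proportion of subjects who benefit are studied by \citet{FanPark}. \citet{NG} derived bounds for principal stratum effects with semi-competing risks. More recently, \citet{Deng} estimated pathway effects defined by combining transition hazards from different groups, and \citet{Akhmedov} studied refutable exclusion restrictions for competing risks. Outside event history analysis, optimal transport is an established tool for partial identification \citep{GH}, and sharp testable implications are available for mediation hypotheses and support restrictions \citep{KR,KI}. We are not aware of a complete set of testable implications, or of an optimal test, for a general transition of a multi-state process.

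This paper treats the problem under the assumption that the process is Markov given an arbitrary frailty. The null hypothesis concerns the intensity of one transition in each subject, and leaves all other transitions free. We show that its testable content is exactly the existence of a certain coupling of the two observed processes. Suppose, for instance, that state $h$ cannot be re-entered. Then the hypothesis that no subject has a higher $h\to j$ intensity in group 2 than in group 1 implies
\begin{equation}\label{intro}
P^{(1)}(\text{in $h$ throughout }[s,t])+P^{(2)}(h\to j\text{ occurs in }[s,t])\le 1,\qquad s\le t,
\end{equation}
and it implies nothing else that data could detect. The largest violation of \eqref{intro} is the sharp lower bound on the proportion of subjects in whom the hypothesis fails.

Compared to the tests of \citet{Bakoyannis}, the tests proposed here address a different null hypothesis, and their level is guaranteed at every sample size. Although the null hypothesis behind \eqref{intro} is infinite-dimensional, its least favorable distributions form a one-parameter family that is easy to simulate. With equal group sizes, the resulting likelihood ratio test nearly matches every valid competitor, including one designed for the true alternative. The theory also marks the limits of multi-state analysis. If at most half of the subjects in each group relapse, no sample size suffices to establish an effect on mortality after relapse without further assumptions.

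Section 2 presents the model, its testable implications and the tests. Section 3 specializes the results to the illness-death model, and Section 4 discusses their scope. Complete proofs are given in the Appendix.

\section{Two-sample nonparametric tests under frailty}

\subsection{Frailty models and null hypotheses}

Consider a process $\{X(t):0\le t\le\tau\}$, $\tau<\infty$, with state space $\mathcal I=\{1,\ldots,q\}$ and a set $\mathcal E$ of possible transitions. Every state is reachable from state 1. A path starts in state 1, is right-continuous, and is described by a finite sequence of transitions with times $0<t_1<\cdots<t_k<\tau$. The path space $\mathcal X$ is thus a countable disjoint union of open simplices. We equip each simplex with Lebesgue measure and give unit mass to the constant path. Let $\mathcal P$ be the set of pairs $P=(P^{(1)},P^{(2)})$ of laws with densities on $\mathcal X$, and put
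\[
\|P-Q\|=\sum_{p=1}^2\sup_F|P^{(p)}(F)-Q^{(p)}(F)|.
\]
We observe paths $X_i^{(p)}$, $i=1,\ldots,n_p$, in groups $p=1,2$. A \emph{frailty model} is a model satisfying the following conditions.
\begin{itemize}
\item[\textbf{C1.}] Subjects are independent. Each has an unobserved variable $U$, with values in an arbitrary measurable space and with the same distribution in both groups.
\item[\textbf{C2.}] Given $U$, the process in group $p$ is Markov with intensities $a^{(p)}_{lm}(t|U)$, $(l,m)\in\mathcal E$. These are jointly measurable, and integrable over $[0,\tau]$ for each value of $U$.
\item[\textbf{C3.}] Paths are observed on $[0,\tau]$. Right censoring, if present, is represented by an absorbing state in $\mathcal I$.
\end{itemize}
The equality of distributions in C1 is provided by randomization. Under C3, censoring may depend on the group, the current state and the frailty. Every frailty model generates a pair $P\in\mathcal P$, whose members need not be Markov.

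For a particular transition $(h,j)\in\mathcal E$, the hypotheses of interest are
\[
H_\le:\ a^{(2)}_{hj}(\cdot|U)\le a^{(1)}_{hj}(\cdot|U),\qquad\qquad
H_=:\ a^{(2)}_{hj}(\cdot|U)=a^{(1)}_{hj}(\cdot|U),
\]
almost surely and at almost every time. More generally, fix sets $\mathcal E_1,\mathcal E_2\subset\mathcal E$ and consider the requirement
\begin{equation}\label{null}
a^{(p)}_{lm}(t|U)\le a^{(3-p)}_{lm}(t|U)\quad\text{for almost all }t,\qquad (l,m)\in\mathcal E_p,\quad p=1,2.
\end{equation}
A subject is \emph{affected} if \eqref{null} fails. The null hypothesis $H_0$ states that the proportion of affected subjects is zero. The hypothesis $H_\le$ corresponds to $\mathcal E_1=\emptyset$ and $\mathcal E_2=\{(h,j)\}$, and $H_=$ to $\mathcal E_1=\mathcal E_2=\{(h,j)\}$. A test has \emph{level} $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ in every frailty model satisfying the null hypothesis.

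\subsection{Testable implications}

Call a pair of paths $(x_1,x_2)$ \emph{strictly compatible} if
\begin{itemize}
\item[(i)] whenever both paths jump at the same time, they make the same transition, and
\item[(ii)] whenever $x_p$ makes a transition $(l,m)\in\mathcal E_p$ at a time $t$ with $x_{3-p}(t-)=l$, the other path also jumps at $t$.
\end{itemize}
Limits of strictly compatible pairs are called \emph{compatible}. All other pairs are said to \emph{conflict}, and they form an open set $\mathcal C\subset\mathcal X^2$. For $H_\le$, a pair conflicts exactly when $x_2$ makes the transition $h\to j$ at a time $t$ with $x_1(t-)=x_1(t)=h$. For $H_=$, it conflicts when this happens in either order of the two paths. These descriptions are verified in the Appendix. Define
\begin{equation}\label{pi}
\pi(P)=\min\{\mu(\mathcal C):\mu\text{ is a law on $\mathcal X^2$ with marginals }P^{(1)},P^{(2)}\}.
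\end{equation}
Theorem 1 shows that $\pi(P)$ is the sharp lower bound on the proportion of affected subjects.

\begin{thm}
For any diagram $\mathcal E$, any $\mathcal E_1,\mathcal E_2\subset\mathcal E$ and any $P\in\mathcal P$, the following hold.
\begin{itemize}
\item[(a)] In every frailty model that generates $P$, the proportion of affected subjects is at least $\pi(P)$.
\item[(b)] For every $\epsilon>0$, some frailty model generates a pair $Q$ with $\|P-Q\|<\epsilon$ and has a proportion of affected subjects at most $\pi(P)$. It can be chosen with finitely many frailty values and bounded intensities.
\item[(c)] If $\pi(P)=0$, every level $\alpha$ test of $H_0$ has power at most $\alpha$ at $P$, for all $n_1,n_2$.
\end{itemize}
\end{thm}

Under $H_\le$ or $H_=$, a conflict requires both paths to visit $h$. This gives the following consequence.

\begin{corollary}
If $P^{(1)}(X\text{ visits }h)+P^{(2)}(X\text{ visits }h)\le1$, then no level $\alpha$ test of $H_\le$ or $H_=$ has power above $\alpha$ at $P$. Any sequence of tests that is consistent at such a $P$ has size tending to one under $H_=$.
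\end{corollary}

The minimization in \eqref{pi} can be carried out explicitly under one more condition.
\begin{itemize}
\item[\textbf{C4.}] State $h$ cannot be re-entered, that is, no cycle of $\mathcal E$ passes through $h$.
\end{itemize}
Let $S$ be the time of entry into $h$, with $S=0$ if $h=1$. Let $T$ be the time of exit from $h$, and $V$ the time of the transition $h\to j$. Each of these is $\infty$ if the event does not occur. Define subdensities by $f^{(p)}(u;s)\,du=P^{(p)}(S<s,V\in du)$, and write $\pi_\le$ and $\pi_=$ for the bounds corresponding to $H_\le$ and $H_=$.

\begin{thm}
Suppose that condition C4 holds and $P\in\mathcal P$. Then
\begin{equation}\label{one}
\pi_\le(P)=\sup_{0<s\le t<\tau}\left[P^{(1)}(S<s,T>t)+P^{(2)}(s\le V\le t)-1\right]_+
\end{equation}
and
\begin{align}
\pi_=(P)=\max_{p=1,2}\ \sup_{0<s_1,s_2\le t<\tau}\Big[&P^{(p)}(S<s_{3-p},T>t)-1\nonumber\\
&+\int_0^t\max_{r=1,2}\big\{f^{(r)}(u;s_{3-r})I(u\ge s_r)\big\}\,du\Big]_+ .\label{two}
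\end{align}
\end{thm}

In terms of the population transition probabilities $P_{lm}(s,t)=\Pr(X(t)=m|X(s)=l)$ and the population cumulative transition rate $A_{hj}$, the bracket in \eqref{one} is
\[
P^{(1)}_{1h}(0,s)P^{(1)}_{hh}(s,t)+\int_s^tP^{(2)}_{1h}(0,u)\,dA^{(2)}_{hj}(u)-1 .
\]
The informative comparison therefore involves a different quantity in each group.

\begin{remark}
\normalfont If $h=1$, the subdensities do not depend on $s$, and the bounds reduce to
\begin{align}
\pi_\le(P)&=\sup_t\left[P^{(2)}(V\le t)-P^{(1)}(T\le t)\right]_+,\label{init1}\\
\pi_=(P)&=\max_p\sup_t\left[\int_0^t(f^{(3-p)}-f^{(p)})_+\,du-P^{(p)}(T\le t,V=\infty)\right]_+.\label{init2}
\end{align}
This case is close to the classical theory. Formula \eqref{init1} measures the gap between the bounds of \citet{Peterson} for the two groups, and \eqref{init2} reflects the density constraints of \citet{BM}. In the survival model, they are the one-sided Kolmogorov distance and the total variation distance.
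\end{remark}

\subsection{Kolmogorov--Smirnov-type and likelihood ratio tests}

In this subsection we test $H_\le$ under C4. The data are summarized by the $n_1\times n_2$ \emph{conflict matrix}
\[
G_{ik}=I\big(S_i^{(1)}<V_k^{(2)}<T_i^{(1)}\big).
\]
The Kolmogorov--Smirnov-type statistic $D$ is \eqref{one} evaluated at the empirical laws. Equivalently,
\[
D=\max\left\{\frac{|J_1|}{n_1}+\frac{|J_2|}{n_2}-1:\ G_{ik}=1\text{ for all }i\in J_1,\ k\in J_2\right\},
\]
where the index sets may be empty. The nonparametric log likelihood ratio statistic is
\[
L=-\max_w\left\{\sum_{i=1}^{n_1}\log(n_1w_{i+})+\sum_{k=1}^{n_2}\log(n_2w_{+k})\right\}.
\]
The maximum is over probability arrays $(w_{ik})$, $0\le i\le n_1$, $0\le k\le n_2$, with $w_{ik}=0$ whenever $i,k\ge1$ and $G_{ik}=1$. Here $w_{i+}$ and $w_{+k}$ are the row and column sums, and the index 0 stands for unobserved paths. Computing $L$ is a finite convex program.

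Both statistics are nondecreasing in the entries of $G$. To calibrate any such statistic, let $\xi_1,\ldots,\xi_{n_1},\eta_1,\ldots,\eta_{n_2}$ be independent and uniform on $(0,1)$, and define
\[
G^\theta_{ik}=I(\xi_i\le\theta,\ \eta_k>\xi_i)+I(\xi_i>\theta,\ \eta_k<\xi_i).
\]
Put $\Theta=[0,1]$ if $h\ne1$, and $\Theta=\{0\}$ if $h=1$.

\begin{thm}
Suppose that conditions C1--C4 hold, and let $W$ be a real function of the conflict matrix that is nondecreasing in each entry. Then, for all $n_1,n_2$ and $c$,
\begin{equation}\label{exact}
\sup_{H_\le}\Pr\{W(G)>c\}=\sup_{\theta\in\Theta}\Pr\{W(G^\theta)>c\},
\end{equation}
where the supremum on the left is over all frailty models satisfying $H_\le$.
\end{thm}

Let $c_\alpha(W)$ be the smallest $c$ for which the right side of \eqref{exact} is at most $\alpha$. The test that rejects when $W>c_\alpha(W)$ has level $\alpha$, and no smaller critical value has this property. For $h=1$, the least favorable law of $D$ is that of the one-sided two-sample Smirnov statistic.

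\begin{corollary}
Under conditions C1--C4, with probability at least $1-\alpha$, the proportion of subjects in whom $H_\le$ fails is at least
\[
D-c_{\alpha/2}(D)-\sqrt{\log(2/\alpha)/(2n_2)}.
\]
\end{corollary}

To describe power, let $\mathcal H=\{Q\in\mathcal P:\pi(Q)=0\}$ and
\[
K(P)=\inf_{Q\in\mathcal H}\sum_{p=1}^2\mathrm{KL}(P^{(p)}\|Q^{(p)}),
\]
where KL is the Kullback--Leibler divergence. If $\pi(P)>0$, then $0<K(P)<\infty$. Suppose that there are $n$ subjects in each group. As $\alpha\to0$, every level $\alpha$ test needs
\begin{equation}\label{bah}
n\ge\{1+o(1)\}\frac{\log(1/\alpha)}{K(P)}
\end{equation}
to reach a fixed power $\beta\in(0,1)$ at $P$; see \citet{Bahadur} and the Appendix. We call a family of tests \emph{Bahadur efficient} at $P$ if it attains \eqref{bah} for every $\beta$.

\begin{thm}
Suppose that condition C4 holds and $n_1=n_2=n$. Consider the level $\alpha$ tests of $H_\le$ based on $D$ and $L$, and let $P\in\mathcal P$.
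\begin{itemize}
\item[(a)] The type II error of the test based on $D$ is at most
\[
\exp\left\{-\Big(\sqrt n\,\pi_\le(P)-\sqrt{8\log(4/\alpha)}\Big)_+^2\right\}.
\]
The rate $n^{-1/2}$ is optimal: for each $\delta\in(0,1/2]$ there is a pair with $\pi_\le\ge\delta$ at which every level $\alpha$ test has power at most $\alpha+\delta\sqrt{2n}$.
\item[(b)] Suppose that some level $\alpha$ test, with $m$ subjects in each group, has power $\beta>\alpha$ at $P$. Then the type II error of the test based on $L$ is at most
\[
\frac{(2n+1)^5}{\alpha}\exp\left\{-\frac{n(\beta-\alpha)^2}{2m}\right\}.
\]
\item[(c)] The test based on $L$ is Bahadur efficient at every $P$ with $\pi_\le(P)>0$.
\end{itemize}
\end{thm}

\begin{remark}
\normalfont The competitor in part (b) may be designed with full knowledge of $P$. For $\beta<1$, the likelihood ratio test matches its power with at most $Cm\log(m+1)$ subjects per group. The constant $C$ depends only on $\alpha$ and $\beta$, and not on $P$ or the diagram.
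\end{remark}

\subsection{Extensions to more complex settings}

\subsubsection{General hypotheses and diagrams}

We now allow any hypothesis of the form \eqref{null}, and diagrams with recovery. A \emph{score pair} consists of measurable functions $\ell_1,\ell_2:\mathcal X\to[0,2]$ with
\[
\ell_1(x_1)+\ell_2(x_2)\le2\qquad\text{for all compatible }(x_1,x_2).
\]
Divide $[0,\tau]$ into $2^k$ equal open cells. If the jumps of a path fall in distinct cells, its \emph{symbol at level $k$} records its transitions and their cells. All other paths have the symbol $*$. There are countably many score pairs that take rational values and depend only on the symbol at some level. Enumerate them as $(\ell_{1r},\ell_{2r})$, $r\ge1$, and define
\[
M_n=\sum_{r\ge1}2^{-r}\prod_{i=1}^n\ell_{1r}(X_i^{(1)})\,\ell_{2r}(X_i^{(2)}).
\]

\begin{thm}
For any diagram, any $\mathcal E_1,\mathcal E_2\subset\mathcal E$ and $n_1=n_2=n$, the test that rejects $H_0$ when $M_n\ge1/\alpha$ has level $\alpha$. It is consistent and Bahadur efficient at every $P\in\mathcal P$ with $\pi(P)>0$.
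\end{thm}

With unequal groups, using $n=\min(n_1,n_2)$ subjects from each preserves level and consistency. By Theorems 1 and 5, an effect can be detected if and only if $\pi(P)>0$.

\subsubsection{Limits of uniform power}

Theorem 4(a) gives a sample size that suffices for all alternatives with $\pi_\le\ge\delta$. Among hypotheses about a single transition, the setting of that theorem is the only one in which such a guarantee is possible.

\begin{thm}
Consider $H_=$ for any transition, or $H_\le$ when C4 fails. For all $n_1,n_2$, the infimum of the power of any level $\alpha$ test over $\{P\in\mathcal P:\pi(P)=1\}$ is at most $\alpha$.
\end{thm}

\section{The illness-death model}

Let states 1, 2 and 3 denote remission, relapse and death, with no recovery and no censoring. Consider first the relapse transition. As in the simulation design of \citet{Bakoyannis}, take a constant population relapse intensity $\lambda_p$ in group $p$, and intensity $1/2$ for death in remission. By \eqref{init1},
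\[
\pi_\le=\sup_{t<\tau}\left[\frac{\lambda_2}{\lambda_2+1/2}\big\{1-e^{-(\lambda_2+1/2)t}\big\}-\big\{1-e^{-(\lambda_1+1/2)t}\big\}\right]_+ .
\]
The first term is at most $1-e^{-\lambda_2t}$ and has derivative $\lambda_2$ at zero. Hence $\pi_\le>0$ exactly when $\lambda_2>\lambda_1+1/2$. For $(\lambda_1,\lambda_2)=(0.4,1.4)$ and $\tau\ge1/2$, the bound is about $0.09$.

For $(\lambda_1,\lambda_2)=(0.4,0.6)$, even $\pi_=$ is zero. To see this from \eqref{init2}, note that $f^{(2)}-f^{(1)}$ never exceeds the density of death in remission in group 1. Also, $f^{(1)}>f^{(2)}$ only after time 2. Beyond that time $f^{(1)}$ has mass below $0.08$, while death in remission by time 2 has probability above $0.4$ in group 2. A population hazard ratio of $1.5$ can thus be produced entirely by selection.

For death after relapse, Corollary 1 rules out any conclusion when the two relapse probabilities sum to at most one. An assumption about relapse changes this. Let $T_{\rm EFS}$ be the time of exit from state 1 and $T_{\rm OS}$ the time of death. Let $V_{lm}$ be the time of the transition $l\to m$. As before, the time of an event that does not occur is $\infty$.

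\begin{corollary}
In the illness-death model without recovery, take $\mathcal E_1=\emptyset$ and $\mathcal E_2=\{(1,2),(2,3)\}$. Then $\pi(P)=0$ if and only if $(V_{12},V_{23})$ under $P^{(2)}$ dominates $(T_{\rm EFS},T_{\rm OS})$ under $P^{(1)}$ in the usual bivariate stochastic order.
\end{corollary}

Suppose that the treatment given to group 2 is known not to raise the relapse intensity of any subject. Then a trial can show that it raises mortality after relapse in some subjects exactly when this dominance fails. Theorem 5 supplies a consistent test.

\section{Concluding remarks}

This paper characterized the evidence that a randomized trial can provide about the action of treatment on particular transitions, when the process is Markov given an arbitrary frailty. The characterization holds for every finite diagram. For a one-sided hypothesis about a state that cannot be re-entered, it leads to explicit inequalities, exact critical values and nearly optimal tests. These tests complement comparisons of transition probabilities, which remain valid descriptions of differences in prognosis.

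Three restrictions should be noted. First, individual intensities are functions of time since randomization, and a hypothesis stated on the scale of time since entry into a state is a different one. Second, censoring is allowed to depend on frailty. The tests remain valid when censoring has an intensity and is known to be independent, but our optimality results do not cover that smaller model. Third, the models that establish sharpness contain subjects whose intensities are concentrated on short intervals. Bounds on heterogeneity would make more alternatives detectable, and the corresponding sharp inequalities are not derived here.

\appendix
\section{Proofs}

We use the theorem of \citet{Strassen} in the following form, which is Theorem 1.27 of \citet{Villani} combined with inner regularity. For an open subset $\mathcal C$ of a product of Polish spaces, the minimum in \eqref{pi} is attained and
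\begin{equation}\label{dual}
\pi(P)=\sup\{P^{(1)}(F_1)+P^{(2)}(F_2)-1:\ F_1\times F_2\subset\mathcal C\}.
\end{equation}
The supremum may be taken over compact sets or over Borel sets, and empty sets are allowed. It follows that $|\pi(P)-\pi(Q)|\le\|P-Q\|$, so $\mathcal H$ is closed. It is also convex, and it contains every pair of equal laws because $(x,x)$ is always compatible. Pinsker's inequality, and comparison with the average of $P^{(1)}$ and $P^{(2)}$, give $\pi(P)^2\le K(P)\le2\log2$.

Next we verify the description of conflicts under $H_\le$ and $H_=$. The set described in Section 2.2 is open and contains no strictly compatible pair, so it lies in $\mathcal C$. A pair outside it can fail strict compatibility only through simultaneous jumps by different transitions. If one of two such jumps is $h\to j$, move the other slightly earlier if it leaves $h$, and slightly later otherwise. If neither is $h\to j$, separate them in either order. This produces strictly compatible pairs arbitrarily close to the given one.

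The paths with a given symbol $z\ne*$ at level $k$ form an open box. Let $g_p$ be the density of $P^{(p)}$. Let $g_{pk}$ equal the average of $g_p$ on each box, and zero on paths with symbol $*$. Then
\begin{equation}\label{approx}
\epsilon_{pk}=\int|g_{pk}-g_p|\to0,\qquad P^{(p)}(\text{symbol}=*)\le\epsilon_{pk}.
\end{equation}
The convergence is clear for continuous densities with compact support. It extends to all densities because averaging is a contraction in $L^1$.

\subsection{Proof of Theorem 1}

For (a), take independent unit-rate Poisson processes on $[0,\tau]\times[0,\infty)$, one for each transition, independently of $U$. Use them for both groups. The group $p$ path makes the transition $l\to m$ at $t$ if it is in $l$ just before $t$ and the corresponding Poisson process has a point $(t,y)$ with $y<a^{(p)}_{lm}(t|U)$. By C2, finitely many points are relevant, and their times are almost surely distinct. The two paths have laws $P^{(1)}$ and $P^{(2)}$. If \eqref{null} holds for $U$, they are almost surely strictly compatible. The probability of a conflict is therefore at most the proportion of affected subjects, which proves (a).

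Part (b) rests on the following construction.

\begin{lemma}
Let $x_1,x_2$ have symbols $z_1,z_2\ne*$ at level $k$. The pair of uniform laws on the two boxes is a limit in $\|\cdot\|$ of pairs generated by frailty models with finitely many frailty values and bounded intensities. If $(x_1,x_2)$ is compatible, these models can be chosen to satisfy $H_0$.
\end{lemma}

\begin{proof}
Suppose first that the pair is compatible. Since the boxes are open, we may assume that it is strictly compatible. Count simultaneous jumps as one event, so that each cell contains at most two events.

Divide each cell into $N$ equal slots of length $w$. The frailty chooses an index $i$ uniformly from $\{1,\ldots,N-1\}$, independently for each cell. Assign the first event of that cell to slot $i$, and the second, if there is one, to slot $i+1$. If $x_p$ makes the transition $l\to m$ in the event assigned to the slot $(v,v+w)$, put
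\[
a^{(p)}_{lm}(t|U)=\frac{1-1/N}{w-(1-1/N)(t-v)},\qquad v<t<v+w.
\]
If $(l,m)\in\mathcal E_p$, give the other group the same $l\to m$ intensity on this slot. Set all remaining intensities to zero. Then \eqref{null} holds for every value of $U$.

A process that enters the slot in state $l$ jumps with probability $1-1/N$, at a uniformly distributed time. By strict compatibility, a copied intensity does not disturb a process that has so far followed its planned transitions: that process is either outside $l$ or is scheduled to make the same jump. Thus each group follows its plan with probability tending to one as $N\to\infty$. Given that it does, its jump times are independent, and each is uniform on $N-1$ of the $N$ slots of its cell. This proves the convergence.

For a conflicting pair, carry out the construction separately for each group, without copying intensities.
\end{proof}

Let $\mu$ attain \eqref{pi}, and draw $(x_1,x_2)$ from $\mu$. Record the two symbols at level $k$ and whether the pair conflicts. This record takes finitely many values, and we include it in the frailty. If either symbol is $*$, use zero intensities. Otherwise use the model of Lemma 1. Only conflicting pairs can give affected subjects, so their proportion is at most $\pi(P)$. By \eqref{approx}, the generated laws are arbitrarily close to $P$ when first $k$ and then $N$ is large. This proves (b).

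For fixed sample sizes, the rejection probability of a test is continuous in $\|\cdot\|$. Hence (c) follows from (b). In particular, a level $\alpha$ test has rejection probability at most $\alpha$ throughout $\mathcal H$. \qed

\subsection{Proof of Theorem 2}

The functions $S,T,V$ are continuous on $\mathcal X$, being coordinates or constants on each simplex. Write $S_p=S(x_p)$, and similarly $T_p$ and $V_p$. Empty sets in \eqref{dual} account for the positive parts in \eqref{one} and \eqref{two}. Let $F_1,F_2$ be nonempty compact sets with $F_1\times F_2\subset\mathcal C$.

Under $H_\le$, a conflict means $S_1<V_2<T_1$. Let $s$ and $t$ be the minimum and maximum of $V$ on $F_2$. Then
\[
F_1\subset\{S<s,T>t\},\qquad F_2\subset\{s\le V\le t\}.
\]
For any $s\le t$, the product of these two larger sets lies in $\mathcal C$. This proves \eqref{one}.

Under $H_=$, a conflict means that $S_1<T_2$, $S_2<T_1$, $T_1\ne T_2$, and the earlier exit is to $j$. The maxima of $T$ on $F_1$ and on $F_2$ must differ. Suppose that the maximum $t$ on $F_2$ is the smaller one. Put
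\[
B=T(F_2),\qquad s_2=\min_{F_2}T,\qquad s_1=\min\{t,\min_{F_1}T\}.
\]
Every path in $F_2$ exits to $j$, by comparison with the latest exit in $F_1$. Every path in $F_1$ with $T\le t$ has $T\notin B$, and exits to $j$ by comparison with the latest exit in $F_2$. Consequently
\[
F_1\subset\{S<s_2\}\cap\big(\{T>t\}\cup\{V\in[s_1,t]\setminus B\}\big),\qquad
F_2\subset\{S<s_1,\ V\in B\}.
\]
Conversely, for any $0<s_1,s_2\le t<\tau$ and any Borel set $B\subset[s_2,t]$, the product of these larger sets lies in $\mathcal C$. The sum of their probabilities is
\[
P^{(1)}(S<s_2,T>t)+\int_{[s_1,t]\setminus B}f^{(1)}(u;s_2)\,du+\int_Bf^{(2)}(u;s_1)\,du .
\]
Maximizing over $B$ pointwise gives the term $p=1$ in \eqref{two}. Exchanging the groups gives the term $p=2$. \qed

\subsection{Proofs of Theorem 3 and Corollary 2}

Let $P\in\mathcal H$. There is a coupling of $(S,T)$ from group 1 and $V$ from group 2 in which $V\le S$ or $V\ge T$ almost surely. Put $R=\{V<T\}$ and $\theta=\Pr(R)$. On $R$ we have $V\le S$. If $h=1$, then $S=0<V$ and so $\theta=0$.

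Let $F$ be the distribution function of $V$ on $(0,\infty]$, and let $Z$ be an independent uniform variable. When $V=v$, define
\[
\xi=\begin{cases}
\Pr(R,V<v)+Z\Pr(R,V=v)&\text{on }R,\\
\theta+\Pr(R^c,V<v)+Z\Pr(R^c,V=v)&\text{on }R^c.
\end{cases}
\]
Then $\xi$ is uniform on $(0,1)$, and $R=\{\xi\le\theta\}$ almost surely. On $R$ we have $\xi\le F(V)$, so that
\[
\eta\le\xi\quad\Longrightarrow\quad F^{-1}(\eta)\le V\le S.
\]
On $R^c$ we have $\xi\ge F(V-)$, so that
\[
\eta>\xi\quad\Longrightarrow\quad F^{-1}(\eta)\ge V\ge T.
\]
Generate group 1 from independent copies of $(S,T,\xi)$. Generate group 2 independently as $V_k^{(2)}=F^{-1}(\eta_k)$. The two implications show that $G\le G^\theta$ entrywise, almost surely. This proves that the left side of \eqref{exact} is at most the right side, even if the supremum is taken over $\mathcal H$.

For the reverse inequality, fix $\theta\in\Theta$ and a route from 1 to $h$ with no repeated state. Define a pair $P_\theta$ from uniform variables $\xi$ and $\eta$ as follows, with all unspecified jump times being uniform order statistics on $(0,\tau/2)$.
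\begin{itemize}
\item In group 2, the path follows the route and makes its last jump, $h\to j$, at time $\tau(1+\eta)/2$.
\item In group 1, if $\xi>\theta$, the path does the same with $\xi$ in place of $\eta$. If $\xi\le\theta$, it follows the route, enters $h$ at time $\tau(1+\xi)/2$, and stays there.
\end{itemize}
Both laws have densities. The coupling $\xi=\eta$ has no conflicts, so $P_\theta\in\mathcal H$. The conflict matrix of independent samples from $P_\theta$ is exactly $G^\theta$. By Theorem 1(b), $P_\theta$ is a limit of pairs generated under $H_\le$, which completes the proof of \eqref{exact}.

For Corollary 2, take an optimal coupling for $P$. Replace the second path by the constant path whenever the pair conflicts. The resulting pair of laws belongs to $\mathcal H$. Applying this replacement to the group 2 sample changes a binomial number $N$ of paths, with parameters $n_2$ and $\pi_\le(P)$. The statistic $\tilde D$ of the modified data satisfies $D\le\tilde D+N/n_2$. We have shown that $\Pr\{\tilde D>c_{\alpha/2}(D)\}\le\alpha/2$. Hoeffding's inequality for $N$ and Theorem 1(a) now give the result. \qed

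\subsection{Proof of Theorem 4}

\paragraph{Part (a).}
Suppose that $J_1\times J_2$ consists of conflicts of $G^\theta$, with $J_2$ nonempty. Then no $\xi_i$ with $i\in J_1$ lies in the interval spanned by $\{\eta_k:k\in J_2\}$. Hence
\[
D(G^\theta)\le2\sup_x|\hat F_\xi(x)-x|+2\sup_x|\hat F_\eta(x)-x|,
\]
where $\hat F_\xi$ and $\hat F_\eta$ are the empirical distribution functions on $[0,1]$. Each supremum exceeds $y$ with probability at most $2e^{-2ny^2}$ \citep{Massart}. Therefore $c_\alpha(D)\le\{8\log(4/\alpha)/n\}^{1/2}$.

For fixed $s,t$, Hoeffding's inequality shows that the empirical version of the bracket in \eqref{one} falls at least $y$ below its mean with probability at most $e^{-ny^2}$. Letting $(s,t)$ approach the supremum gives the bound on the type II error.

For optimality, start from the pair $P_\theta$ with $\theta=0$. Change the density of $\eta$ to $1+2\delta$ on $(0,1/2)$ and $1-2\delta$ on $(1/2,1)$. Taking $s=\tau/2$ and $t=3\tau/4$ in \eqref{one} gives $\pi_\le\ge\delta$. The divergence from the original pair is at most $4\delta^2$ per group 2 subject. Pinsker's inequality then bounds the power by $\alpha+\delta\sqrt{2n}$.

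\medskip
Parts (b) and (c) need two lemmas. The first bounds the critical value of $L$. It combines the convex minorant construction for stochastically ordered samples \citep{Brunk} with the cyclic rotation argument of \citet{Spitzer}.

\begin{lemma}
If $n_1=n_2=n$, then for every integer $r\ge2$,
\[
c_\alpha(L)\le\frac r{r-1}\{\log(1/\alpha)+(4r-3)\log(2n+1)\}.
\]
\end{lemma}

\begin{proof}
Label the $\xi_i$ by 1 and the $\eta_k$ by 2. List the pooled values below $\theta$ in increasing order, and those above $\theta$ in decreasing order. In either list, a 2 does not conflict with any later 1.

Call a block of consecutive labels \emph{admissible} if each initial segment has a proportion of 2's at least that of the whole block. Consider an admissible block of length $d$, with $a$ labels 1 and $b$ labels 2. If $a,b>0$, the quantile coupling of the uniform laws on these two sets of positions always places the 2 before the 1. Give this coupling total mass $d/(2n)$. If $a=0$ or $b=0$, match each member with the index 0, with mass $1/(2n)$. In this way, any partition of both lists into admissible blocks gives a feasible array, and so
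\begin{equation}\label{blocks}
L(G^\theta)\le\sum_{\rm blocks}Z,\qquad Z=a\log(2a/d)+b\log(2b/d).
\end{equation}

Suppose for now that a list has $N\le2n$ labels, given by independent fair coin tosses. Put $\gamma=1-1/r$. For a fixed block of length $d$, the corresponding variable $Z_d$ satisfies $\Pr(Z_d>x)\le2e^{-x}$ by Chernoff's bound. Hence
\[
Ee^{\gamma Z_d}\le1+\frac{2\gamma}{1-\gamma}=2r-1 .
\]
To the indicator of each label being 2, add an independent uniform variable on $(0,(2n)^{-2})$. Partition the list by the faces of the greatest convex minorant of the partial sums. These blocks are admissible, because distinct proportions with denominators at most $2n$ differ by at least $(2n)^{-2}$.

The faces have lengths $d_1,\ldots,d_k$ exactly when each of these blocks lies above its chord and the block means increase. Almost surely, exactly one cyclic rotation of each block lies above its chord. Given the unordered values in each block, the first requirement therefore has probability $\prod_i1/d_i$. Averaging over the $k!$ orders of the blocks removes the second requirement. Thus
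\[
E\exp\Big(\gamma\sum_{\rm faces}Z\Big)=\sum_k\frac1{k!}\sum_{d_1+\cdots+d_k=N}\ \prod_{i=1}^k\frac{Ee^{\gamma Z_{d_i}}}{d_i}.
\]
The right side is at most the coefficient of $z^N$ in $(1-z)^{-(2r-1)}$, which is at most $(N+1)^{2r-2}$.

The actual labels are independent of the pooled values. They are distributed as $2n$ fair coin tosses conditioned to contain $n$ of each label, an event of probability at least $1/(2n+1)$. Applying the preceding bound to both lists in \eqref{blocks} gives $Ee^{\gamma L(G^\theta)}\le(2n+1)^{4r-3}$ for every $\theta$. Markov's inequality completes the proof.
\end{proof}

The second lemma holds for every diagram and every hypothesis of the form \eqref{null}. Its scores come from a reverse information projection, as in \citet{GHK}. Define
\[
\rho(P)=\sup_{Q\in\mathcal H}\prod_{p=1}^2\int\sqrt{dP^{(p)}dQ^{(p)}},
\]
and let $E_p$ denote expectation under $P^{(p)}$.

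\begin{lemma}
For $P\in\mathcal P$ there are score pairs $(\ell^k_1,\ell^k_2)$, depending only on the symbol at level $k$, such that
\[
\limsup_{k}\prod_pE_p(\ell_p^k)^{-1/2}\le\rho(P),\qquad
\liminf_k\sum_pE_p\log\ell_p^k\ge K(P).
\]
\end{lemma}

\begin{proof}
Fix $k$, and let $u_p$ be the law of the symbol under $P^{(p)}$. Call a pair of symbols compatible if it arises from a compatible pair of paths. Among laws on this finite set of pairs, choose one whose marginals $v_1,v_2$ minimize $\sum_p\mathrm{KL}(u_p\|v_p)$. The minimum is finite because equal symbols are compatible. Put $\ell_p^k=u_p/v_p$, with value zero where $u_p=0$. The derivative of the objective toward a point mass at a compatible pair $(z_1,z_2)$ is
\[
2-\ell_1^k(z_1)-\ell_2^k(z_2)\ge0 .
\]
Taking $z_1=z_2$ shows that both functions are at most 2, so they form a score pair.

In the minimizing law, replace $(z,*)$ and $(*,z)$ by $(z,z)$ for $z\ne*$, and replace $(*,*)$ by the symbols of two constant paths. Then spread each symbol uniformly over its box. By Lemma 1, Theorem 1(a), and the fact that $\mathcal H$ is closed and convex, the resulting pair $Q$ belongs to $\mathcal H$. Its densities $\tilde g_p$ are constant on each box, and give box $z$ mass at least $v_p(z)$. By the Cauchy--Schwarz inequality and \eqref{approx},
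\[
E_p(\ell_p^k)^{-1/2}=\sum_z\sqrt{u_p(z)v_p(z)}
\le\sqrt{u_p(*)}+\int\sqrt{g_{pk}\tilde g_p}
\le\int\sqrt{g_p\tilde g_p}+2\sqrt{\epsilon_{pk}} .
\]
This proves the first assertion.

For the second, fix $\delta\in(0,1)$. The pair of densities $(1-\delta)\tilde g_p+\delta(g_1+g_2)/2$ belongs to $\mathcal H$. Hence
\[
K(P)\le\sum_p\int\psi(g_p,\tilde g_p),\qquad
\psi(x,y)=x\log\frac{x}{(1-\delta)y+\delta x/2}.
\]
The function $\psi(\cdot,y)$ is convex, vanishes at zero, and has slope at most $\log(2/\delta)$. Also, $-\psi(x,y)\le x\log(1+y/x)\le\sqrt{xy}$. It follows that
\[
\psi(x,y)-\psi(x',y)\le|x-x'|\log(2/\delta)+\sqrt{|x-x'|y}.
\]
Replacing $g_p$ by $g_{pk}$ therefore lowers the integral by at most $\epsilon_{pk}\log(2/\delta)+\sqrt{\epsilon_{pk}}$. Finally,
\begin{align*}
\int\psi(g_{pk},\tilde g_p)&\le\sum_{z\ne*}u_p(z)\log\frac{u_p(z)}{v_p(z)}-\log(1-\delta)\\
&\le E_p\log\ell_p^k-u_p(*)\log u_p(*)-\log(1-\delta).
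\end{align*}
Let $k\to\infty$ and then $\delta\to0$.
\end{proof}

\paragraph{Part (b).}
For any score pair and any feasible array $w$,
\[
\sum_{i=1}^nw_{i+}\ell_1(X_i^{(1)})+\sum_{k=1}^nw_{+k}\ell_2(X_k^{(2)})\le2 .
\]
Multiply each of the $2n$ terms by $n$ and apply $\log x\le x-1$. This gives
\begin{equation}\label{weak}
L\ge\sum_{p=1}^2\sum_{i=1}^n\log\ell_p(X_i^{(p)}).
\end{equation}
By Markov's inequality and Lemma 3, $\Pr(L\le c)\le e^{c/2}\rho(P)^n$ for every $c$.

The competing test shows that the total variation distance between the laws of its data under $P$ and under any $Q\in\mathcal H$ is at least $\beta-\alpha$. Two laws with Hellinger affinity $A$ are at total variation distance at most $(1-A^2)^{1/2}$. Hence
\[
\rho(P)^{2m}\le1-(\beta-\alpha)^2\le e^{-(\beta-\alpha)^2}.
\]
Lemma 2 with $r=2$ gives $e^{c_\alpha(L)/2}\le(2n+1)^5/\alpha$, and (b) follows.

\paragraph{Part (c).}
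Write $x=\log(1/\alpha)$ and fix $\epsilon\in(0,1)$. We first verify \eqref{bah}, for any hypothesis of the form \eqref{null}. Choose $Q\in\mathcal H$ whose total divergence is below $K(P)/(1-\epsilon/2)$. Let $\Lambda_n$ be the log likelihood ratio of $P$ to $Q$ for the two samples. The power of any level $\alpha$ test is at most
\[
\Pr\nolimits_P\{\Lambda_n>(1-\epsilon/4)x\}+\alpha e^{(1-\epsilon/4)x}.
\]
By the strong law of large numbers, this tends to zero as $\alpha\to0$, uniformly over $n\le(1-\epsilon)x/K(P)$.

Now let $n=\lceil(1+\epsilon)x/K(P)\rceil$. By Lemma 3, some score pair has $\sum_pE_p\log\ell_p>K(P)/(1+\epsilon)$. By \eqref{weak} and the law of large numbers, $L/x$ exceeds a fixed constant greater than one with probability tending to one. Since $r$ is arbitrary in Lemma 2, $\limsup c_\alpha(L)/x\le1$. The power therefore tends to one. \qed

\subsection{Proof of Theorem 5}

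If $P\in\mathcal H$, integrating the score inequality against a coupling without conflicts gives $E_1\ell_1+E_2\ell_2\le2$. Hence $(E_1\ell_1)(E_2\ell_2)\le1$ and $EM_n\le1$. Markov's inequality gives the level.

If $\pi(P)>0$, approximate the positive values of the score pairs in Lemma 3 from below by positive rationals. The resulting functions are score pairs in our enumeration. Keeping a single term of $M_n$ and applying the strong law of large numbers gives
\[
\liminf_n n^{-1}\log M_n\ge K(P)>0\qquad\text{almost surely}.
\]
This proves consistency. It also shows that the power tends to one as $\alpha\to0$ when $n=\lceil(1+\epsilon)\log(1/\alpha)/K(P)\rceil$, so \eqref{bah} is attained. \qed

\subsection{Proof of Theorem 6}

Divide $(\tau/2,\tau)$ into $2N$ cells, arranged in $N$ pairs. In both groups, a path follows a fixed route without repeated states from 1 to $h$, at uniform order statistics on $(0,\tau/2)$. It then chooses one cell, and makes all its remaining jumps in that cell.

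For $H_=$, a path in either group makes the single jump $h\to j$ at a uniform time in its cell. For $H_\le$ without C4, a group 1 path traverses a fixed cycle from $h$ back to $h$, at uniform order statistics in its cell. A group 2 path makes the single jump $h\to j$, at a time distributed as the first of these order statistics.

Let $Q$ be the pair obtained when both groups choose uniformly among all cells. Coupling the cells and the first exit times from $h$ shows that $Q\in\mathcal H$. Now select one cell from each pair by independent fair coin tosses $\omega$. Under $P_\omega$, group 1 chooses uniformly among the selected cells, and group 2 among the others. Every pair of paths generated in this way conflicts, so $\pi(P_\omega)=1$.

Under both $Q$ and $P_\omega$, the indices of the pairs of cells used by the subjects are independent and uniform. Given that these indices are distinct, the data have the same law under $Q$ as under the mixture over $\omega$. The average power of a level $\alpha$ test over $\omega$ is therefore at most $\alpha+(n_1+n_2)^2/N$. Let $N\to\infty$. \qed

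\subsection{Proof of Corollary 3}

We show that $(x_1,x_2)$ is compatible exactly when
\begin{equation}\label{order}
V_{12}(x_2)\ge T_{\rm EFS}(x_1),\qquad V_{23}(x_2)\ge T_{\rm OS}(x_1).
\end{equation}
A strictly compatible pair satisfies the first inequality by (ii). If it violated the second, then $T_{\rm EFS}(x_1)<V_{23}(x_2)<T_{\rm OS}(x_1)$. The path $x_1$ would remain in state 2 when $x_2$ leaves it, contrary to (ii). The inequalities define a closed set, so they hold for all compatible pairs.

Conversely, suppose that \eqref{order} holds. Whenever the paths make different transitions simultaneously, move the jump of $x_1$ slightly earlier. This preserves \eqref{order} and gives a strictly compatible pair. Thus $\pi(P)=0$ exactly when the two laws have a coupling satisfying \eqref{order}, which is the stated stochastic dominance. \qed

\end{document}
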